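# Sharp Retraining Rates and the Limits of Influence Diagnostics for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence functions predict that deleting one of $n$ training points moves a model with $p$ parameters by about $\sqrt p/n$. We prove that a ReLU network moves by $p/n$, in root mean square and up to logarithmic factors. The result holds for exact least squares fits of well-specified, identifiable networks of any fixed depth and width on Gaussian inputs, whenever $\mathrm{polylog}\,n\le p\le n/\mathrm{polylog}\,n$. We also determine the smallest error with which any additive attribution method can predict the deletion of $k\ge2$ points. Up to logarithmic factors, influence functions attain it, and its relative size is $\min\{1,(p/k)^{1/4}\}$.

## 1 INTRODUCTION

Data attribution asks how a trained model would change if some training points were removed. Retraining is costly, so the usual answer is a linear approximation, the influence function (Hampel, 1974; Koh and Liang, 2017).

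For smooth convex losses, Fisher et al. (2023) bound both the statistical error and the linearization error of this approximation. They leave deep networks open. For networks, experiments show poor agreement with retraining (Basu et al., 2021). Proposed causes include incomplete optimization, damping, and the divergence or randomness of training runs (Bae et al., 2022; Schioppa et al., 2023; Mlodozeniec et al., 2025). Would influence functions work if all these obstacles were removed?

We answer this question for ReLU networks. Our model is well specified, its Fisher information is well conditioned, data are plentiful, and training is exact. The empirical influence function then converges to its population counterpart. Nevertheless, it underestimates the effect of one deletion by a factor of about $\sqrt p$. The reason is that the training loss has nearly tied minima about $p/n$ apart, and one point can decide which of them wins. Additive prediction becomes accurate only when more than about $p$ points are deleted together.

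**Outline.** Section 2 introduces the model and the diagnostics. Section 3 treats one deleted point, and Section 4 treats subsets and discusses earlier work. The appendices contain full proofs.

## 2 INFLUENCE FUNCTIONS

Let $f_\theta$ be a fully connected ReLU network with biases, a scalar affine output, and $m$ units in its first hidden layer. We observe $n$ independent copies $Z_i$ of $Z=(X,y)$, where
$$X\sim N(0,\mathbf I_{m+d}),\qquad y=f_{\theta_\star}(X)+\epsilon,\qquad \epsilon\sim N(0,1)\text{ independent of }X .$$
Any other positive noise level can be absorbed in the output layer. The loss is $\ell(Z,\theta)=\frac12(y-f_\theta(X))^2$. For $T\subset[n]$ put $L_T=\sum_{i\in T}\ell(Z_i,\cdot)$, and let $L=L_{[n]}$. The trained and retrained parameters are
$$\theta_n=\arg\min_{\Theta}L,\qquad \theta_{-S}=\arg\min_{\Theta}L_{[n]\setminus S},$$
with ties broken lexicographically.

**Coordinates.** After a rotation, $X=(\xi,x)\in\mathbb R^m\times\mathbb R^d$ and the first layer of the teacher $f_{\theta_\star}$ uses only $\xi$. Write $\theta=(\alpha,V)$. Here $V\in\mathbb R^{m\times d}$ holds the first-layer weights on $x$, and $\alpha\in\mathbb R^q$ holds the other trained parameters. Parameters outside $V$ may instead be frozen at their teacher values, which allows the rescaling symmetry to be removed.

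We center $\alpha$ so that $\theta_\star=0$. Then
$$f_\theta(X)=\varphi(\xi,w),\qquad w=(\alpha,u)=A_x\theta:=(\alpha,Vx).$$
The function $\varphi$ is fixed, while $n$ and $p=q+md$ grow.

**Influence Functions.** Let $H_\star=\mathbb E[\nabla f_0\nabla f_0^\top]$, and let $H_n=\frac1n\sum_i\nabla f_{\theta_n}(X_i)\nabla f_{\theta_n}(X_i)^\top$ be the Gauss–Newton matrix. The population and empirical influence functions are
$$I(z)=-H_\star^{-1}\nabla\ell(z,0),\qquad I_n(z)=-H_n^{-1}\nabla\ell(z,\theta_n).$$
For $|S|=k$, the predicted value of $\theta_{-S}-\theta_n$ is $-\frac1{n-k}\sum_{i\in S}I_n(Z_i)$.

**Additive Attributions.** Influence functions, datamodels (Ilyas et al., 2022) and TRAK (Park et al., 2023) all predict the effect of a subset by adding scores. The smallest possible error of such a prediction is $\mathcal E_k$, where
$$\mathcal E_k^2=\mathbb E\min_{v_0,\dots,v_n\in L^2}\binom nk^{-1}\sum_{|S|=k}\Big\|f_{\theta_{-S}}-v_0-\sum_{i\in S}v_i\Big\|_{L^2}^2 .$$
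The $L^2$ norm is over a fresh input. The scores may depend on that input, and may be chosen after seeing every retrained model.

## 3 ERROR ANALYSIS OF SINGLE-POINT INFLUENCE

An activation pattern $\pi$ replaces each ReLU by the identity or by zero. Under $\pi$, the output is a polynomial $\varphi^\pi(\xi,w)$, and so is the preactivation $h^\pi_j(\xi,w)$ of each hidden unit $j$.

**Assumptions.**

(a) No function $h_j^\pi(\cdot,0)$ vanishes identically.

(b) At some point $\xi_0$, the teacher is not differentiable and exactly one of its hidden units has zero preactivation.

(c) $H_\star\succ0$. The set $\Theta$ is compact and lies between two balls about $0$ of fixed radii. On $\Theta$ we have $\|f_\theta-f_0\|_{L^2}\ge c\|\theta\|$ for a fixed $c>0$.

For almost every choice of biases, (a) holds and no two units share a zero hyperplane. In that case (b) holds unless the teacher is affine.

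For (c), note that $H_\star=\mathrm{Diag}(H_\alpha,M\otimes\mathbf I_d)$, where $M=\mathbb E[\nabla_u\varphi\nabla_u\varphi^\top]$ at $w=0$. The matrix $M$ is invertible if the teacher varies along every direction of $\xi$. The block $H_\alpha$ is invertible once redundant coordinates are frozen.

The last inequality in (c) then holds on any small fixed ball. Indeed, rotation invariance reduces it to $d=m$, where it follows by dominated convergence. So the results apply even when training is confined to the correct basin.

**Example.** Take $f_\theta(X)=\sum_{j\le m}s_j(W_j\cdot X+b_j)_+$ with fixed signs $s_j$. Suppose the teacher's rows $W_j$ are nonzero and pairwise non-parallel. Then (a) and (b) are immediate. Crossing one hyperplane at a time shows that $H_\star\succ0$. A single neuron is included.

Constants below depend only on $\varphi$ and on the constants in (c). We write $\tilde O$ for an upper bound up to a power of $\log n$, and $\simeq$ for a two-sided bound of this kind. Norms of parameters are Euclidean. Near $0$ they are equivalent to the $H_\star$-norm and to the $L^2$ distance between predictions; see (7).

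**Theorem 1.** *Under (a)–(c), there are constants $C,K$ such that the following holds for all large $n$ and all $d$ with $\log^Kn\le d\le n/\log^Kn$.*

*(i) With probability at least $1-n^{-10}$,*
$$\|\theta_{-\{1\}}-\theta_n\|=\tilde O(p/n),\qquad \|I_n(Z_1)\|/n=\tilde O(\sqrt p/n).$$

*(ii) For every function $\tilde\theta$ of $Z_2,\dots,Z_n$,*
$$\mathbb P\Big(\|\theta_n-\tilde\theta\|\ge\frac{p}{n\log^6n}\Big)\ge\frac1{\log^Cn}.$$

*In particular, $(\mathbb E\|\theta_{-\{1\}}-\theta_n\|^2)^{1/2}\simeq p/n$.*

**Remark.** The deleted point is an ordinary draw from the model. At the upper end of the range of $d$, deleting it changes test predictions by $1/\mathrm{polylog}\,n$ in root mean square. The influence function predicts $\tilde O(n^{-1/2})$.

*Proof Sketch of Theorem 1(ii).* Draw two parameters from a Gibbs measure at very low temperature, so that both nearly minimize $L$. Consider the points near the kink at $\xi_0$ whose residual makes the loss concave across it. Let $F$ be the set of those that are activated differently under the two parameters.

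Integration by parts evaluates a weighted average of the inner products $x_i\cdot x_j$, essentially over pairs in $F$. The value is too large for these vectors to be nearly orthogonal. But every set of far fewer than $d$ Gaussian inputs is nearly orthogonal. Hence $|F|$ must often be almost of order $d$, which forces the two parameters to be about $d/n$ apart. A last integration by parts, in $x_1$, converts these near ties into sensitivity to one point. ∎

The failure is not one of estimation. The empirical influence function is consistent, and its limit correctly describes retraining averaged over the other points.

**Proposition 2.** *In the setting of Theorem 1, $\mathbb E\|I(Z)\|^2$ is of order $p$. For an independent draw $Z$, with probability $1-\tilde O(\sqrt{p/n})$,*
$$\|I_n(Z)-I(Z)\|^2=\tilde O\big(p\sqrt{p/n}\big).$$
*Moreover, $\mathbb E\big\|n(\mathbb E[\theta_n|Z_1]-\mathbb E\theta_n)-I(Z_1)\big\|^2=\tilde O(p\sqrt{p/n})$.*

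## 4 INFLUENCE OF DATA SUBSETS

We now determine how many points must be deleted before linear prediction works.

**Theorem 3.** *In the setting of Theorem 1, fix a set $S$ of size $1\le k\le n/2$.*

*(i) $(\mathbb E\|\theta_{-S}-\theta_n\|^2)^{1/2}\simeq(p+\sqrt{kp})/n$.*

*(ii) With probability at least $1-n^{-10}$,*
$$\Big\|\theta_{-S}-\theta_n+\frac1{n-k}\sum_{i\in S}I_n(Z_i)\Big\|=\tilde O\Big(\frac{p+k^{1/4}p^{3/4}}n\Big).$$

*(iii) If $k\ge2$, then $\mathcal E_k\simeq(p+k^{1/4}p^{3/4})/n$.*

The condition $k\ge2$ is needed because $\mathcal E_1=0$. Up to logarithms, the rates are as follows.

| Deleted points | True change | Best additive error | Relative error |
|---|---|---|---|
| $2\le k\le p$ | $p/n$ | $p/n$ | $1$ |
| $p\le k\le n/2$ | $\sqrt{kp}/n$ | $k^{1/4}p^{3/4}/n$ | $(p/k)^{1/4}$ |

Two other diagnostics are affected: the jackknife, and the linearized maximum subset influence of Broderick et al. (2020).

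**Corollary 4.** *In the same setting:*

*(i) The jackknife estimate of $\operatorname{Tr}\operatorname{Cov}(\theta_n)$ is too large in expectation by a factor $\simeq p$.*

*(ii) At a fresh input, the largest linearized change in the prediction over all $|S|\le k$ is $\tilde O(k\sqrt p/n)$ with probability at least $1-n^{-10}$. The largest true change has root mean square at least $p/(n\log^Cn)$.*

**Related Work.** The closest guarantees concern smooth losses. These include Giordano et al. (2019), Fisher et al. (2023), Rubinstein and Hopkins (2026), and Tong et al. (2026). For smooth convex losses, the leave-one-out change remains of order $\sqrt p/n$ even when $p$ is proportional to $n$ (El Karoui, 2018; Cui, 2026). Cui names the non-convex case as open. Ghosal et al. (2022) suggested that ReLU kinks spoil the infinitesimal jackknife, and Li et al. (2026) study how activation changes affect the sensitivity of gradient descent. Saunshi et al. (2023) relate additive fits to noise stability, a viewpoint used in Appendix D.

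Our upper bounds follow the classical method of Bahadur (1966), Kiefer (1967), and He and Shao (2000). The failure of the jackknife for quantiles, and its repair by deleting groups, are also classical (Shao and Wu, 1989). The contribution here is the lower bounds, above all the factor $\sqrt p$ in Theorem 1.

Smooth non-convex risks have simple landscapes when $n/p$ is large (Mei et al., 2018; Montanari and Saeed, 2026). The latter work uses a stability condition of the type found by de Almeida and Thouless (1978), which a concave kink formally violates. The picture of jumps between nearly tied minima comes from non-rigorous work on spin glasses (Le Doussal et al., 2012; Müller and Wyart, 2015). Integration by parts with two Gibbs samples is standard in that field (Talagrand, 2011).

## 5 CONCLUSION

One training point moves an exactly trained ReLU network about $\sqrt p$ times farther than its influence function predicts. Influence functions are nonetheless rate-optimal among additive methods, and they become accurate for groups larger than the number of parameters.

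The analysis assumes Gaussian inputs, a fixed architecture and exact minimization. It remains open whether Theorem 1(ii) holds with constant probability, and how the rates change with growing width or under gradient training.

# Appendix

## A Notation Review

**Conventions.** Put
$$\lambda=\log n,\qquad \rho=d/n,\qquad \tau=(\rho^{1/4}+d^{-1/2})^{1/2},\qquad e_k=\rho\max\{1,(k/d)^{1/4}\}.$$
The letters $c,C$ denote positive constants, and $\Lambda$ denotes a power $\lambda^C$. They may change from line to line and do not depend on $K$. We choose $K$ last, so that $\Lambda\tau\to0$ for each of the finitely many $\Lambda$ that occur.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Every integrand below is bounded by a polynomial in $n$ and the data. Exceptional events therefore contribute $n^{-\omega(1)}$ to expectations, and we omit these terms. The proofs are unchanged for sample sizes between $n/4$ and $n$. The tools (T1)–(T5) are stated in Appendix E.

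Let $\zeta=(\xi,y)$, which is independent of $x$. We also write the loss as $\ell(\zeta,w)$. Put
$$A_i=A_{x_i},\qquad w_i=A_i\theta,\qquad g_i=\nabla_u\ell(\zeta_i,w_i),\qquad \bar g_i=\nabla_u\ell(\zeta_i,0).$$
Then $\mathbb E\bar g_i\bar g_i^\top=M$, and the $V$-block of $I(Z_i)$ is $-M^{-1}\bar g_ix_i^\top$.

Let $\mu(\theta)=(f_\theta(X_i)-f_0(X_i))_{i\le n}$, so that $L=\frac12\|\epsilon-\mu\|^2$. Let $J(\theta)$ be the Jacobian of $\mu$. Define
$$\Theta_n=\{\|\theta\|\le\lambda\sqrt\rho\},\qquad \mathcal M_\eta=\{\theta\in\Theta_n:L(\theta)\le\min_{\Theta_n}L+\eta\},\qquad \mathcal M=\mathcal M_{n^{-4}} .$$

**The Design.** Let $\mathbf X_T$ have rows $x_i$, $i\in T$. By (T1), (T3) and a union bound, w.o.p.,
$$\max_i\|\zeta_i\|\le\lambda,\qquad \min_i\|x_i\|\ge\sqrt d-\lambda,\qquad \|\mathbf X_T\|_{\rm op}\le\sqrt d+2\lambda\sqrt{|T|}\ \text{ for all }T. \tag{1}$$
Consequently, for all $T$, all $\theta$ and all $s\ge5\lambda\|\theta\|$,
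$$\sum_{i\in T}\|A_i\theta\|^2\le(2d+9\lambda^2|T|)\|\theta\|^2,\qquad \#\{i:\|A_i\theta\|>s\}\le\frac{4d\|\theta\|^2}{s^2}. \tag{2}$$
The second bound follows by applying the first to the set being counted.

**Gradients.** Let $\mathrm{gap}(\xi,w)=\min_{j,\pi}|h_j^\pi(\xi,w)|$. Where the gap is positive, $\varphi$ is smooth. Where it is zero, $\nabla\varphi$ may denote any convex combination of the $\nabla\varphi^\pi$. This covers automatic differentiation and Clarke subgradients. In particular, at an interior minimizer some choice gives $\nabla L=0$.

For $\theta\in\Theta$ and a unit vector $v$, put $B=1+\|\zeta\|+\|A_x\theta\|+\|A_xv\|$. Since $\varphi^\pi$ is affine in $(\xi,u)$,
$$|v\cdot\nabla f_\theta|\le CB,\qquad |v\cdot\nabla\ell(Z,\theta)|\le CB^2. \tag{3}$$
Hence $L$ is $n^3$-Lipschitz under (1).

If $\|\zeta\|\le\lambda$, $\|w\|,\|w'\|\le1$ and $\mathrm{gap}(\xi,w)>C\lambda\|w-w'\|$, then $w$ and $w'$ have the same pattern. In that case
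$$\|\nabla_w\varphi(\xi,w)-\nabla_w\varphi(\xi,w')\|+\|\nabla_w\ell(\zeta,w)-\nabla_w\ell(\zeta,w')\|\le\Lambda\|w-w'\|. \tag{4}$$

By (a), for $\|w\|$ at most a small constant $r_0\le1/2$, each $h_j^\pi(\cdot,w)$ is affine with coefficient vector bounded away from zero. Thus
$$\mathbb P_\xi(\mathrm{gap}(\xi,w)\le s)\le Cs\qquad(\|w\|\le r_0). \tag{5}$$

Fix $\theta,\theta'\in\Theta_n$ at distance $\delta$. For any fixed $v$, w.o.p. $\|A_xv\|\le\lambda\|v\|$. So (3)–(5) give, for unit $v$,
$$\mathbb E|v\cdot(\nabla f_\theta-\nabla f_{\theta'})|^2+\mathbb E|v\cdot(\nabla\ell(Z,\theta)-\nabla\ell(Z,\theta'))|^2\le\Lambda(\delta+n^{-2}). \tag{6}$$
Comparing gradients with those at $0$ and integrating along the segment gives
$$\|f_\theta-f_{\theta'}-\nabla f_0\cdot(\theta-\theta')\|_{L^2}\le\Lambda\rho^{1/4}\delta. \tag{7}$$

Finally, let $\mathcal R=\{\zeta:\|\zeta\|\le C_0,\ \mathrm{gap}(\xi,0)\ge1/C_0\}$. We take $C_0$ large enough that $\mathbb E[1_{\mathcal R}\bar g\bar g^\top]\succeq M/2$. For $\zeta\in\mathcal R$ and small $w$, the loss is smooth with bounded derivatives.

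## B Upper Bounds

### B.1 Proofs of Theorem 1(i), Proposition 2 and Theorem 3(ii)

We use Lemmas 5–8 below. All bounds hold w.o.p. Apply Lemma 6 to $S$ and to its complement, with gradients chosen to vanish at the minimizers. With $\delta=\|\theta_{-S}-\theta_n\|$,
$$\nabla L_S(\theta_n)=\nabla L_S(0)+kH_\star\theta_n+O(\Lambda ne_k),$$
$$(n-k)H_\star(\theta_{-S}-\theta_n)=\nabla L_S(\theta_n)+O\big(\Lambda(d+\sqrt{nd\delta})\big).$$
The first line uses $\sqrt{kd\sqrt\rho}\le ne_k$, and it holds for every choice of gradients.

Coordinatewise Bernstein bounds give $\|\nabla L_S(0)\|\le\Lambda\sqrt{kd}$. Solving for $\delta$ and substituting back yields
$$\delta\le\Lambda\frac{d+\sqrt{kd}}n,\qquad n\theta_n=(n-k)\theta_{-S}+\sum_{i\in S}I(Z_i)+O(\Lambda ne_k). \tag{8}$$
By Lemma 5, replacing $H_\star$ by $H_n$ in the prediction costs at most $\Lambda\rho^{1/4}(d+\sqrt{kd})/n\le\Lambda e_k$. This proves Theorem 3(ii). Lemmas 5 and 8 give $\max_i\|I_n(Z_i)\|\le\Lambda\sqrt d$, which completes Theorem 1(i).

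For Proposition 2, $\mathbb E\|I(Z)\|^2=\operatorname{Tr}H_\star^{-1}$. The bound on $I_n-I$ follows from (4), (5) and Lemma 5. Now put
$$R=\theta_n-\frac1n\sum_iI(Z_i).$$
The vectors $\mathbb E[R|Z_i]-\mathbb ER$ are projections of $R$ on orthogonal subspaces, and they have equal mean squares. By Lemma 7, each mean square is at most $\Lambda\rho^{3/2}/n$. ∎

### B.2 Intermediate Results

**Lemma 5.** *W.o.p., for all $\theta,\theta'\in\Theta_n$,*
$$\|J(\theta)-J(0)\|_{\rm op}\le\Lambda\rho^{1/4}\sqrt n,\qquad \|J(\theta)^\top J(\theta)/n-H_\star\|_{\rm op}\le\Lambda\rho^{1/4},$$
*and hence $c\sqrt n\|\theta-\theta'\|\le\|\mu(\theta)-\mu(\theta')\|\le C\sqrt n\|\theta-\theta'\|$.*

*Proof.* Let $s=5\lambda^2\sqrt\rho$. By (2) and (5), at most $\Lambda n\sqrt\rho$ indices have $\|w_i\|>s$ or $\mathrm{gap}(\xi_i,0)\le C\lambda s$. For unit $v$, they contribute at most $\Lambda n\sqrt\rho$ to $\|(J(\theta)-J(0))v\|^2$, by (2) and (3). The others contribute at most $\Lambda n\rho$, by (2) and (4).

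The rows of $J(0)$ are sub-Gaussian, so (T3) gives the second claim. Integrating along segments gives the third. ∎

**Lemma 6.** *For each fixed $T$, w.o.p., for all $\theta,\theta'\in\Theta_n$ and all choices of gradients,*
$$\big\|\nabla L_T(\theta)-\nabla L_T(\theta')-|T|H_\star(\theta-\theta')\big\|\le\Lambda\big(d+\sqrt{|T|\,d\,\|\theta-\theta'\|}\big).$$

*Proof.* Fix a pair at distance $\delta$. The mean of one summand is
$$\mathbb E[(f_\theta-f_{\theta'})\nabla f_\theta]+\mathbb E[(f_{\theta'}-f_0)(\nabla f_\theta-\nabla f_{\theta'})].$$
By (6), (7) and $\delta\le2\lambda\sqrt\rho$, this equals $H_\star(\theta-\theta')+O(\Lambda(\rho+\sqrt{\rho\delta}))$.

The projection $Y$ of a summand on a unit vector has bounded sub-exponential norm, by (3). Splitting at $|Y|=C\lambda$ and using (6) gives
$$\mathbb E|Y|^l\le\tfrac12\,l!\,\Lambda(\delta+n^{-2})(C\lambda)^{l-2}\qquad(l\ge2).$$
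Apply (T4) with $t=d\lambda^2$. Take a union bound over a $\frac12$-net of directions and over pairs from an $n^{-4}$-net of $\Theta_n$, which has at most $n^{Cd}$ points. This proves the claim on the net.

Call $i$ exceptional for a net point $\vartheta$ if $\|A_i\vartheta\|>r_0$ or $\mathrm{gap}(\xi_i,A_i\vartheta)\le C\lambda n^{-3}$. This has probability at most $n^{-2}$. So $N$ exceptional indices occur with probability at most $n^{-N}$, and w.o.p. every net point has at most $Cd$ of them.

Now move from $\vartheta$ to a point within distance $n^{-4}$. The exceptional summands change by at most $\Lambda d$ in total, by (2) and (3). The others change by at most $1$ in total, by (4). ∎

**Lemma 7.** *W.o.p., $\|\theta_n\|\le C\sqrt{\lambda\rho}$, $\|R\|\le\Lambda\rho^{3/4}$, and every $\theta\in\mathcal M$ satisfies $\|\theta-\theta_n\|\le\Lambda\rho$.*

*Proof.* For $\theta\in\Theta$, the variable $\ell(Z,\theta)-\ell(Z,0)$ has mean at least $c\|\theta\|^2$ and sub-exponential norm at most $C\|\theta\|$. Bernstein's inequality on an $n^{-4}$-net gives, uniformly on $\Theta$,
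$$L(\theta)-L(0)\ge cn\|\theta\|^2-C\|\theta\|\sqrt{nd\lambda}-1 .$$
This proves the first claim, so $\theta_n$ is interior to $\Theta_n$. The second claim is Lemma 6 for the pair $(\theta_n,0)$.

By Lemma 6, the outward derivative of $L$ at distance $s$ from $\theta_n$ is at least $cns-\Lambda d$. Integrating in $s$ gives the third claim. ∎

**Lemma 8.** *We have $\mathbb E\operatorname{diam}\mathcal M\le\rho/n$. W.o.p., $\|A_i\theta\|\le\Lambda\sqrt\rho$ for all $i$ and all $\theta\in\mathcal M$.*

*Proof.* Condition on inputs that satisfy Lemma 5. The function
$$\Phi(\epsilon)=\max_{\Theta_n}\big(\epsilon\cdot\mu-\tfrac12\|\mu\|^2\big)$$
is $\Lambda\sqrt d$-Lipschitz. By (T1) and (T2), both w.o.p. and in mean,
$$\sup_{\Theta_n}|\epsilon\cdot\mu|\le\Lambda d. \tag{9}$$
Let $\gamma$ be an independent copy of $\epsilon$, and let $\epsilon'=\sqrt{1-s^2}\,\epsilon+s\gamma$ with $0<s<1$. Evaluating the objective of $\Phi(\epsilon')$ on $\mathcal M_\eta$ gives
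$$\sup_{\mathcal M_\eta}\gamma\cdot\mu\le\frac{\Phi(\epsilon')-\Phi(\epsilon)+\eta}{s}+s\sup_{\Theta_n}|\epsilon\cdot\mu| .$$
Let $W_\eta$ be the mean of the left side over $\gamma$.

Take $\eta=n^{-4}$ and $s=\sqrt{\eta/d}$. Since $\epsilon'$ and $\epsilon$ have the same law, $\mathbb EW_\eta\le\Lambda\sqrt d/n^2$. The diameter of $\mu(\mathcal M)$ is at most $\sqrt{2\pi}\,W_\eta$, so Lemma 5 gives the first claim.

Next take $\eta=\Lambda$ and $s=d^{-1/2}$. The vectors $\epsilon'+\epsilon$ and $\epsilon'-\epsilon$ are independent. Given the first, $\Phi(\epsilon')-\Phi(\epsilon)$ is an odd, $\Lambda\sqrt d$-Lipschitz function of the second, whose coordinates have variance at most $2s^2$. By (T1), it is at most $\Lambda$ w.o.p. Hence $W_\eta\le\Lambda\sqrt d$ w.o.p. For a fresh $x$, (T2), Lemma 5 and (T1) now give
$$\sup_{\mathcal M_\eta}\|A_x\theta\|\le\Lambda\sqrt\rho\qquad\text{w.o.p.} \tag{10}$$

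Finally, let $L^{(i)}$ omit point $i$, and let $\theta^{(i)}$ minimize it on $\Theta_n$. Losses are nonnegative, so every $\theta\in\mathcal M$ satisfies
$$L^{(i)}(\theta)\le L^{(i)}(\theta^{(i)})+\ell(Z_i,\theta^{(i)})+1 .$$
By independence, $\ell(Z_i,\theta^{(i)})\le\Lambda$ w.o.p. Apply (10) to the sample without $i$, with $x=x_i$, and take a union bound over $i$. ∎

## C Lower Bound for a Single Point

### C.1 Setup

**A Concave Kink.** By (b), near $(\xi_0,0)$ we have $\varphi=\varphi^0+\sigma(\alpha)h_+$. Here $\varphi^0,\sigma,h$ are polynomials, and $\sigma\nabla_\xi h\ne0$ at $(\xi_0,0)$. The input $\xi$ acts only through the first-layer preactivations, so $v_\star:=\nabla_uh(\xi_0,0)\ne0$.

Choose $y_0$ with $\sigma(0)(y_0-\varphi(\xi_0,0))=1$, and put $\zeta_0=(\xi_0,y_0)$. Near $(\zeta_0,0)$,
$$\ell=\ell^0-\psi_+,\qquad \ell^0=\tfrac12(y-\varphi^0)^2,\qquad \psi=\sigma h\,(y-\varphi^0-\sigma h/2).$$
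The function $\psi$ has the sign of $h$, and $\nabla\psi=\nabla h$ at $(\zeta_0,0)$.

Use orthonormal coordinates $\zeta-\zeta_0=(t,\bar\zeta)$, with $t$ along $\nabla_\xi h$. A dot denotes $\partial_t$. Then $\psi(\zeta,0)$ has the sign of $t$. Let $\mathcal B=\{|t|\le r_0,\|\bar\zeta\|\le r_0\}$. Shrink $r_0$ so that, for some $c_0>0$ and all $\zeta\in\mathcal B$, $\|w\|\le r_0$,
$$\dot\psi\ge c_0,\qquad \|\nabla_u\psi-v_\star\|\le\|v_\star\|/4,\qquad 4r_0\|\nabla_w\dot\ell^0\|\le c_0. \tag{11}$$

**Weights.** Let $\omega_1:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and equal to $0$ outside $[-2,2]$. Put $\omega(\zeta)=\omega_1(t/\tau)1\{\|\bar\zeta\|\le r_0\}$. The density $\mathsf p$ of $\zeta$ is bounded above and below on $\mathcal B$. Define $a=\omega/\mathsf p$ and $\tilde a=-\dot\omega/\mathsf p$. Then
$$0\le a\le C,\qquad |\tilde a|\le C/\tau,\qquad \mathbb E|\tilde a|\le C,\qquad \mathbb E[a\dot G]=\mathbb E[\tilde aG]. \tag{12}$$
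The identity is integration by parts in $t$. It holds for $G$ of bounded variation in $t$, with $\dot G$ read as a measure. We write $a_i=a(\zeta_i)$, $\ell_i=\ell(\zeta_i,w_i)$, and similarly $\tilde a_i$ and $\psi_i$.

**The Gibbs Measure.** Let $\beta=n^6$ and $\mathcal F=-\beta^{-1}\log\int_{\Theta_n}e^{-\beta L}$. Let $\langle\cdot\rangle$ average over independent draws $\theta,\theta'$ with density proportional to $e^{-\beta L}$ on $\Theta_n$.

Under (1), shrinking $\Theta_n$ toward a minimizer by the factor $1/(4n^7)$ gives a subset of $\mathcal M_{n^{-4}/2}$. So the Gibbs mass outside $\mathcal M$ is at most $(4n^7)^pe^{-n^2/2}$. We may therefore assume $\theta,\theta'\in\mathcal M$ in all estimates.

Write $\Delta G=G(\theta)-G(\theta')$ and $\nu(\cdot)=\frac\beta2\mathbb E\langle\cdot\rangle$. If $s$ is a coordinate of $Z_i$ on which $G$ does not depend, then for almost every $s$,
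$$\partial_s\mathcal F=\langle\partial_s\ell_i\rangle,\qquad \partial_s\langle G\rangle=-\tfrac\beta2\langle\Delta G\,\Delta\partial_s\ell_i\rangle. \tag{13}$$

### C.2 Proof of Theorem 1(ii)

Put $\chi_i=\Delta\dot\ell_i$ and $r=\rho/\lambda^5$. The proof compares two evaluations of $\nu(Q)$, where
$$Q=\sum_{i\ne j}a_ia_j\,\chi_i\chi_j\;x_i\cdot x_j .$$

**Step 1. Bound the mean square distance.** Condition on the inputs, and apply (T5) and (13) to $\epsilon$. This gives
$$\nu(\|\Delta\mu\|^2)=\mathbb E[\epsilon\cdot\langle\mu\rangle]\le\Lambda d,$$
by (9). Let $J_\alpha$ consist of the $q$ columns of $J(0)$ that belong to $\alpha$. In the same way,
$$\nu(\|J_\alpha^\top\Delta\mu\|^2)=\mathbb E[J_\alpha^\top\epsilon\cdot J_\alpha^\top\langle\mu\rangle]\le\Lambda\sqrt n\sqrt{nd}.$$
Lemma 5 gives $J_\alpha^\top\Delta\mu/n=H_\alpha\Delta\alpha+O(\Lambda\rho^{1/4}\|\Delta\theta\|)$. Hence
$$\nu(\|\Delta\theta\|^2)\le\Lambda\rho,\qquad \nu(\|\Delta\alpha\|^2)\le\Lambda\tau^2\rho. \tag{14}$$

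**Step 2. Bound the diagonal terms.** Let $G=\dot\ell_1\,1\{\|w_1\|\le r_0\}$. For $\zeta_1\in\mathcal B$, the function $t_1\mapsto G$ is bounded and has bounded derivative, apart from at most one jump. By (11), this jump is downward.

For each $\theta$, apply (12) to $G$ times the Gibbs density, and then integrate over $\theta$. Dropping the jump gives
$$\mathbb E[\tilde a_1\langle G\rangle]\le C-\nu(a_1\,\Delta G\,\chi_1).$$
The left side is at least $-C$. Lemma 8 lets us remove the indicator from $G$. By symmetry,
$$\nu\Big(\sum_ia_i\chi_i^2\Big)\le Cn. \tag{15}$$

**Step 3. Evaluate $\nu(Q)$.** For $i\ne j$, integrate by parts in $t_j$, then in $t_i$, then in $x_j$. By (12), (13), (T5) and $\nabla_{x_j}\ell_j=V^\top g_j$,
$$\begin{aligned}\nu(a_ia_j\chi_i\chi_j\,x_i\cdot x_j)&=-\mathbb E[a_i\tilde a_j(x_i\cdot x_j)\langle\dot\ell_i\rangle]\\&=-\mathbb E[\tilde a_i\tilde a_j(x_i\cdot x_j)\mathcal F]\\&=-\mathbb E[\tilde a_i\tilde a_j\langle g_j\cdot Vx_i\rangle].\end{aligned}$$
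With $Y=\sum_i\tilde a_ix_i$, summing gives
$$\nu(Q)=-\mathbb E\Big\langle\Big(\sum_j\tilde a_jg_j\Big)\cdot VY\Big\rangle+\mathbb E\Big\langle\sum_i\tilde a_i^2\,g_i\cdot Vx_i\Big\rangle .$$
By Lemma 8, the last term is $O(n/\tau^2)$, which is $o(nd)$.

Let $\kappa=\mathbb E[\tilde a\bar g]$. On $\mathcal B$ we have $\bar g=\nabla_u\ell^0-1\{t>0\}\nabla_u\psi$. So
$$\kappa=-\int_{\|\bar\zeta\|\le r_0}\nabla_u\psi\big|_{t=0,\,w=0}\,d\bar\zeta+O(\tau),$$
and $\|\kappa\|\ge c$ by (11).

If $\tilde a_j\ne0$, then $|t_j|\ge\tau$, while $\|w_j\|\le\Lambda\sqrt\rho=o(\tau)$. Thus $w_j$ and $0$ lie on the same side of the kink, and $\|g_j-\bar g_j\|\le\Lambda\sqrt\rho$. With (T4), both $\sum_j\tilde a_j\bar g_j$ and $\sum_j\tilde a_jg_j$ equal $n(\kappa+O(\Lambda\tau))$ w.o.p.

Next, $\|Y\|\le C\sqrt{nd}/\tau$ w.o.p. Lemma 7 therefore gives
$$VY=-\frac1nM^{-1}\sum_{l=1}^d\Big(\sum_j\bar g_jx_{jl}\Big)\Big(\sum_i\tilde a_ix_{il}\Big)+O(\Lambda d\rho^{1/4}/\tau).$$
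Given $\zeta_1,\dots,\zeta_n$, the $d$ summands are independent. Each has mean $\sum_i\tilde a_i\bar g_i$ and sub-exponential norm at most $\Lambda n/\tau$. By (T4), $VY=-d(M^{-1}\kappa+O(\Lambda\tau))$ w.o.p. We conclude that
$$\nu(Q)=nd\,(\kappa^\top M^{-1}\kappa+o(1))\ge c\,nd. \tag{16}$$

**Step 4. Show that close pairs contribute little.** Let $T=\{i:a_i>0\}$, so that $|T|\le Cn\tau$ w.o.p. Let
$$F=\{i\in T:\psi_i(\theta)\psi_i(\theta')\le0\},\qquad z_i=a_i\chi_i .$$
For $i\in T\setminus F$, both parameters use the same smooth branch, so $|z_i|\le C\|A_i\Delta\theta\|$. By (1) and (2),
$$\Big\|\sum_{i\in T\setminus F}z_ix_i\Big\|^2\le\Lambda(n\tau)^2\|\Delta\theta\|^2 .$$
Since $Q=\|\sum_iz_ix_i\|^2-\sum_iz_i^2\|x_i\|^2$, Young's inequality gives
$$Q\le\Big[(1+\lambda^{-1})\|\mathbf X_F\|_{\rm op}^2-(\sqrt d-\lambda)^2\Big]\sum_{i\in F}z_i^2+\Lambda(n\tau)^2\|\Delta\theta\|^2. \tag{17}$$

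Each $i\in F$ satisfies $|\psi_i(\theta)|\le C\|A_i\Delta\theta\|$. Fix a deterministic $s\ge\rho/\lambda^3$. By Lemma 9 below and (2), w.o.p.,
$$|F|\le Cns+4d\|\Delta\theta\|^2/s^2\qquad\text{whenever }\|\Delta\theta\|\le s/(5\lambda).$$
We use two values of $s$.

- If $\|\Delta\theta\|\le r$, take $s=\rho/\lambda^3$. Then $|F|\le Cd/\lambda^3$, and by (1) the bracket in (17) is at most $Cd/\sqrt\lambda$.
- In all cases $\|\Delta\theta\|\le\Lambda\rho$, by Lemma 7. Taking $s=\Lambda\rho$ gives $|F|\le\Lambda d$. Since $|z_i|\le C$, the first term of (17) is at most $\Lambda d^2$.

Combining these cases with (14) and (15) gives
$$\nu(Q)\le\frac{Cnd}{\sqrt\lambda}+\Lambda\tau^2nd+\Lambda d^2\,\nu(1\{\|\Delta\theta\|>r\}).$$
Comparison with (16) shows that $\nu(1\{\|\Delta\theta\|>r\})\ge1/(\Lambda\rho)$. By (14) and Markov's inequality, $\nu(1\{\|\Delta\alpha\|>r/2\})\le\Lambda\tau^2/\rho$. Therefore
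$$\nu(1\{\|\Delta V\|>r/2\})\ge\frac1{\Lambda\rho}. \tag{18}$$

**Step 5. Pass from near ties to one point.** Let $\theta^\circ=\theta_{-\{1,\dots,d\}}$. By (8), w.o.p. $\theta_n$ lies in a ball of radius $\Lambda\rho$ about $\theta^\circ$. Projecting $\tilde\theta$ onto this ball does not increase its distance to $\theta_n$, and keeps it independent of $Z_1$. So we may assume $\|\tilde\theta-\theta^\circ\|\le\Lambda\rho$.

The first $d$ points are exchangeable. By (2) and Lemma 7,
$$\mathbb E\langle\|(V-V^\circ)x_1\|^2\rangle=\frac1d\,\mathbb E\Big\langle\sum_{i\le d}\|(V-V^\circ)x_i\|^2\Big\rangle\le\Lambda\rho^2 .$$
By independence, $\mathbb E\|(\tilde V-V^\circ)x_1\|^2\le\Lambda\rho^2$. Hence
$$\mathbb E\langle\|(V-\tilde V)x_1\|^2\rangle\le\Lambda\rho^2. \tag{19}$$

Let $r'=c'r$ for a small constant $c'$. Define
$$v(\theta)=(V-\tilde V)^\top\bar g_1,\qquad b(\theta)=(1-r'/\|v\|)_+\,v .$$
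Neither function depends on $x_1$. So (T5) and (13) give
$$-\mathbb E[1_{\mathcal R}(\zeta_1)\,x_1\cdot\langle b\rangle]=\nu\big(1_{\mathcal R}(\zeta_1)\,\Delta b\cdot\Delta(V^\top g_1)\big). \tag{20}$$
The vector $b$ is $v$ minus its projection on the ball of radius $r'$. Thus
$$\|\Delta b\|\le\|\Delta v\|,\qquad \Delta b\cdot\Delta v\ge(\|\Delta v\|-2r')_+^2 .$$

For $\zeta_1\in\mathcal R$, Lemma 8 gives
$$\|\Delta(V^\top g_1)-\Delta v\|\le\Lambda\sqrt\rho\,(\|\Delta\theta\|+\|A_1\Delta\theta\|).$$
By exchangeability, (2) and (14), $\nu(\|A_1\Delta\theta\|^2)\le\Lambda\rho$. Also, $\Delta v=\Delta V^\top\bar g_1$ does not involve $\tilde\theta$. So we can use exchangeability again, and the right side of (20) is at least
$$\nu\Big(\frac1n\sum_i1_{\mathcal R}(\zeta_i)\,(\|\Delta V^\top\bar g_i\|-2r')_+^2\Big)-\Lambda\rho^{3/2}.$$

W.o.p., $\frac1n\sum_i1_{\mathcal R}(\zeta_i)\bar g_i\bar g_i^\top\succeq M/4$. Moreover, $(s-2r')_+^2\ge s^2/2-4r'^2$ for $s\ge0$. For small $c'$, the average inside $\nu$ is therefore at least $cr^2$ whenever $\|\Delta V\|>r/2$. By (18), both sides of (20) are at least $\rho/\Lambda$.

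On the other hand, for $\zeta_1\in\mathcal R$,
$$|x_1\cdot b|\le C\|(V-\tilde V)x_1\|\;1\{\|\theta-\tilde\theta\|\ge cr\}.$$
The Cauchy–Schwarz inequality and (19) now give $\mathbb E\langle1\{\|\theta-\tilde\theta\|\ge cr\}\rangle\ge1/\Lambda$.

Both $\theta$ and $\theta_n$ lie in $\mathcal M$ w.o.p. By Lemma 8, $\mathbb P(\operatorname{diam}\mathcal M>cr/2)\le\Lambda/n$. Hence $\mathbb P(\|\theta_n-\tilde\theta\|\ge cr/2)\ge1/\Lambda$. For large $n$, $cr/2\ge p/(n\lambda^6)$. ∎

### C.3 Intermediate Results

The next lemma shows that a near-minimizer cannot lie close to many concave kinks.

**Lemma 9.** *Fix $s\ge\lambda^2/n$. W.o.p., every $\theta\in\mathcal M$ satisfies*
$$\#\{i:\zeta_i\in\mathcal B,\ \|w_i\|\le r_0,\ |\psi_i(\theta)|\le s\}\le Cns .$$

*Proof.* Fix a set $T$ of $N$ indices, and fix all data except $\mathbf t=(t_i)_{i\in T}$. Let $\mathcal T$ be the set of $\mathbf t$ for which some $\theta\in\mathcal M$ has every $i\in T$ in the displayed set. Take $\mathbf t,\mathbf t'\in\mathcal T$, with witnesses $\theta,\theta'$. By near-optimality,
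$$L_{\mathbf t}(\theta)+L_{\mathbf t'}(\theta')-L_{\mathbf t}(\theta')-L_{\mathbf t'}(\theta)\le2n^{-4}.$$

Only indices in $T$ contribute to the left side. For each of them, (11) gives three bounds.

- The four $\ell^0$ terms sum to at least $-c_0|t_i-t_i'|/2$.
- We have $\psi(t_i,w_i)_++\psi(t_i',w_i')_+\le2s$.
- We have $\psi(t_i,w_i')_++\psi(t_i',w_i)_+\ge c_0|t_i-t_i'|-s$.

So index $i$ contributes at least $c_0|t_i-t_i'|/2-3s$. It follows that $\|\mathbf t-\mathbf t'\|_1\le CNs$.

Thus $\mathcal T$ lies in an $\ell_1$ ball of volume $(2CNs)^N/N!\le(C's)^N$. The density $\mathsf p$ is bounded, so a union bound over $T$ gives probability at most $(C''ns/N)^N$, where we may take $C''\ge1$. Choose $N=\lceil eC''ns\rceil$. ∎

## D Lower Bounds for Data Subsets

Let $R'$ be the value of $R$ after $j$ points are replaced by independent copies. Put $D(j)=\mathbb E\|R-R'\|^2$. By Lemma 10 below, for a fixed power $\Lambda_1$ of $\lambda$,
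$$e_j^2/\Lambda_1\le D(j)\le\Lambda_1e_j^2\qquad(1\le j\le n/2). \tag{21}$$

### D.1 Proofs of Theorem 3(i), Theorem 3(iii) and Corollary 4

**Step 1. The size of the change.** The upper bound in Theorem 3(i) is (8). For $k\le\Lambda d$, the lower bound is Theorem 1(ii) with $\tilde\theta=\theta_{-S}$ and $1\in S$. For larger $k$, write (8) as
$$n(\theta_n-\theta_{-S})=\sum_{i\in S}I(Z_i)-k\theta_{-S}+O(\Lambda ne_k).$$
The sum is centered and independent of $\theta_{-S}$. Its mean square is at least $ckd$, which dominates the squared remainder.

**Step 2. Mixed differences are large.** Take two disjoint blocks of $j$ points, and resample neither, one, or both. Let $\Gamma(j)$ be the mean square of the alternating sum of the four estimators. The additive part cancels, so we may use $R$ in place of $\theta_n$. Expanding the square gives
$$\Gamma(j)=4D(j)-2D(2j).$$
Splitting both blocks into $l$ pieces and using the triangle inequality gives $\Gamma(lj)\le l^4\Gamma(j)$.

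Let $l$ be a power of two in $[4\Lambda_1^4,8\Lambda_1^4]$, and suppose $lj\le n/2$. Since $e_{lj}^2\le\sqrt l\,e_j^2$, (21) gives $D(lj)/l\le D(j)/2$. By telescoping,
$$\frac{D(j)}2\le D(j)-\frac{D(lj)}l=\sum_{1\le 2^i<l}\frac{\Gamma(2^ij)}{2^{i+2}}\le l^3\,\Gamma(j).$$
Hence $\Gamma(j)\ge e_j^2/\Lambda$.

By (7) and (8), passing from the four parameters to the four networks introduces an $L^2$ error of at most $\Lambda(\rho^{1/4}+(j/n)^{1/4})e_j$. So there is a power $\Lambda_2$ of $\lambda$ with the following property. For $j\le n/\Lambda_2$, the alternating sum of the four networks has root mean square $L^2$ norm at least $e_j/\Lambda$.

**Step 3. Additive functions have no mixed differences.** Let $j=\max\{1,\lfloor k/(2\Lambda_2)\rfloor\}$, so that $2j\le k$. Draw uniformly random disjoint sets $S_1,S_1',S_2,S_2'$ of size $j$ and $S_0$ of size $k-2j$. Form four deletion sets, each consisting of $S_0$, one of $S_1,S_1'$, and one of $S_2,S_2'$. Each of them is uniform among sets of size $k$.

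The alternating sum of any additive predictor over these four sets is zero. The alternating sum of the retrained networks has the law studied in Step 2, at sample size $n-k$. By the triangle inequality, $4\mathcal E_k\ge e_j/\Lambda$, so $\mathcal E_k\ge e_k/\Lambda$.

For the upper bound, (8) gives an additive approximation of $\theta_{-S}$ with error $\Lambda e_k$. Applying (7) to the pair $(\theta_{-S},\theta_n)$ turns it into an additive approximation of $f_{\theta_{-S}}$ with error of the same order. This proves Theorem 3(iii).

**Step 4. Corollary 4.** The jackknife estimate equals $\frac{n-1}{2n^2}\sum_{i\ne j}\|\theta_{-\{i\}}-\theta_{-\{j\}}\|^2$. The mean of each summand is twice the expected conditional variance of an estimator given all but one of its points. By Theorem 1, the estimate has mean $\simeq n\rho^2=d\rho$. By Lemma 7, the true total variance is of order $\rho$.

At a fresh input, (3) gives $\max_i|\nabla f_{\theta_n}\cdot I_n(Z_i)|\le\Lambda\sqrt d$ w.o.p. This bounds the linearized change. The lower bound on the true change follows from Theorem 1 and (7), with $S=\{1\}$. ∎

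### D.2 Intermediate Results

**Lemma 10.** *For $1\le j\le n/2$, we have $D(j)\simeq e_j^2$.*

*Proof.* For the upper bound, apply (8) to both samples, with $S$ the replaced block.

For $j\le\Lambda d$, note that
$$D(j)=2\,\mathbb E\|R-\mathbb E[R|Z_{j+1},\dots,Z_n]\|^2\ge D(1).$$
Apply Theorem 1(ii) with $\tilde\theta=\mathbb E[\theta_n|Z_2,\dots,Z_n]$. The term $I(Z_1)/n$ has size $\rho/\sqrt d$, so $D(1)\ge\rho^2/\Lambda$.

Now let $j\ge\Lambda d$ for a large power $\Lambda$. Put $\delta=\sqrt{jd}/n$, so that $e_j=\sqrt{\rho\delta}$, and put $s=\lambda^{-m-1}e_j$. We show that $\|R-R'\|>s$ w.o.p.

**Step 1. Reduce to a net.** We have $R-R'=\theta_n-\theta_n'-U$, where $U=\frac1n\sum_{i\le j}(I(Z_i)-I(Z_i'))$. By (T3) and (T4), w.o.p. the $\alpha$-block of $U$ is $o(\delta)$, and all $m$ singular values of its $V$-block are of order $\delta$. Condition on $2j$ such points.

Take an $s$-net of $\frac12\Theta_n$ with at most $(3\lambda\sqrt\rho/s)^p$ points. If $\|R-R'\|\le s$, some net point $\vartheta$ is within $s$ of $\theta_n$, and then $\vartheta-U$ is within $2s$ of $\theta_n'$. Since $s\ge\Lambda\rho$, Lemma 6 gives
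$$\|\nabla L(\vartheta)\|+\|\nabla L'(\vartheta-U)\|\le Cns, \tag{22}$$
where $L'$ is the loss of the second sample. We bound the probability of (22) for a fixed $\vartheta$.

**Step 2. Bound a covariance from below.** For $i>j$, let $w_i=A_i\vartheta$ and $w_i'=w_i-A_iU$, with corresponding gradients $g_i,g_i'$. Put
$$\gamma_i=(g_i,\ v_\star\cdot(g_i-g_i'))\in\mathbb R^{m+1},\qquad \Sigma=\sum_{i>j}\gamma_i\gamma_i^\top .$$
Fix a small constant $c'$. With probability at least $c$, the input $x_i$ satisfies $\|w_i\|\le\lambda^2\sqrt\rho$ and $\|A_iU-(0,\delta v_\star)\|\le c'\delta$. We use two groups of such indices. Let $(z,z')\in\mathbb R^m\times\mathbb R$.

The first group has $\zeta_i\in\mathcal R$. For it, $\gamma_i=(\bar g_i+o(1),O(\delta))$. With probability $1-e^{-cn}$, it contributes at least $cn\|z\|^2-Cn\delta^2z'^2$ to the quadratic form of $\Sigma$.

The second group has $\zeta_i\in\mathcal B$ and $\psi(\zeta_i,w_i)>0>\psi(\zeta_i,w_i')$. By (11), the two values of $\psi$ differ by at least $c\delta$. So for each $\bar\zeta_i$, the condition holds on an interval of $t_i$ of length at least $c\delta$.

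With probability $1-e^{-cn\delta}$, this group has at least $\lceil cn\delta\rceil$ members, and we keep exactly that many. For them, $g_i$ is bounded and the last coordinate of $\gamma_i$ has absolute value at least $c$. They contribute at least $cn\delta z'^2-Cn\delta\|z\|^2$.

Since $\delta\to0$, the two bounds give $\det\Sigma\ge cn^{m+1}\delta$. Since $n\delta\ge\lambda^2d$, this holds w.o.p. at all net points.

**Step 3. Take a union bound.** Choose a subspace of $\mathbb R^d$ of dimension $d-2m$ that is orthogonal to the rows of the $V$-blocks of $\vartheta$ and $U$. Condition on everything except the components $x_i^\perp$, $i>j$, in this subspace. This fixes every $\gamma_i$.

The matrix $\sum_{i>j}\gamma_i(x_i^\perp)^\top$ then has $d-2m$ independent $N(0,\Sigma)$ columns. Event (22) confines it to a fixed ball of radius $Cns$. Multiplying the volume of this ball by the maximum of the density bounds the probability by
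$$\Big[\frac{(Cns/\sqrt d)^{m+1}}{\sqrt{\det\Sigma}}\Big]^{d-2m}\le\Big[C\Big(\frac s{\sqrt\rho}\Big)^m\lambda^{-m-1}\Big]^{d-2m}.$$
The sum over the net is at most $n^C(C/\lambda)^{d-2m}=n^{-\omega(1)}$. ∎

## E Technical Tools

The following standard facts can be found in Vershynin (2018) and Boucheron et al. (2013). Here $\gamma$ is a standard Gaussian vector.

**(T1) Gaussian concentration.** If $G$ is $1$-Lipschitz, then $\mathbb P(|G(\gamma)-\mathbb EG(\gamma)|>t)\le2e^{-t^2/2}$.

**(T2) Sudakov–Fernique inequality.** If centered Gaussian processes satisfy $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y_s'-Y_t')^2$ for all $s,t$, then $\mathbb E\sup Y\le\mathbb E\sup Y'$.

**(T3) Random matrices.** An $N\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt N+\sqrt d$. For $N\ge d+t^2$ independent copies of a vector in $\mathbb R^d$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C(\sqrt d+t)/\sqrt N$ of its mean in operator norm, with probability at least $1-2e^{-t^2}$.

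**(T4) Bernstein's inequality.** Suppose $Y_1,\dots,Y_N$ are independent and $\mathbb E|Y_i|^l\le\frac12l!\,\sigma^2b^{l-2}$ for all $l\ge2$. Then $|\sum_i(Y_i-\mathbb EY_i)|\le\sigma\sqrt{2Nt}+bt$ with probability at least $1-2e^{-t}$.

**(T5) Stein's identity.** If $G$ is locally Lipschitz, and $G$ and $\nabla G$ have polynomial growth, then $\mathbb E[\gamma_iG(\gamma)]=\mathbb E[\partial_iG(\gamma)]$.
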